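# A Threshold Proof of the PENEX Margin Tail Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The penalized exponential loss (PENEX) of Kladny, Schölkopf and Muehlebach comes with a bound on the fraction of training points that have a small margin. Its proof combines a Chernoff bound, a LogSumExp estimate, Hölder's inequality and the weighted AM-GM inequality. We prove the same bound, with the same constant, by comparing each logit with a threshold. The argument needs only the fact that a sum of positive numbers is at least as large as each summand. It also shows that, for every positive margin level, the right-hand side of the bound exceeds one, whatever the model and the data. We therefore add a sharp version, in which the infimum of the loss is subtracted. This version can be arbitrarily small, and it is minimized by the same penalty parameter as the original.

## 1 Introduction

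Margin theory explains the generalization of a classifier in two steps (Schapire et al., 1998). First, a small training loss forces most training points to have a large margin. Second, large margins and limited model capacity together force a small test error. For the binary exponential loss, the first step is immediate, because the loss is a decreasing function of the margin.

Kladny, Schölkopf and Muehlebach (2025), henceforth KSM, proposed PENEX as a multi-class exponential loss for neural networks. PENEX is not a function of the margin, since it changes when all logits are shifted by a common constant. Their main theorem carries out the first step for this loss. Its proof bounds an exponential moment of the margin by a product of two expectations, and then bounds that product by a sum.

We show that the product can be avoided. If the loss of an example is small, then so is each of its terms. One term bounds the true logit from below, and the others bound the competing logits from above. The gap between these two thresholds is a lower bound on the margin.

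This note makes three contributions:

- We give a short, self-contained proof of the main theorem of KSM at full strength (Thm. 2.1).
- We observe that the bound exceeds one throughout the range for which it was stated (Cor. 2.1).
- We prove a sharp replacement (Thm. 2.2), which yields a generalization bound (Cor. 2.2) and retains KSM's choice of penalty parameter (Prop. 2.1).

**Overview.** Sec. 2 fixes notation, and Sec. 2.1 contains the complete new proof. Sec. 2.2 states the sharp bound, on which that proof does not depend, and Sec. 2.3 treats the penalty parameter. We discuss earlier work in Sec. 3 and limitations in Sec. 4, and conclude in Sec. 5. The remaining proofs are in App. A, and App. B compares our argument with the original.

## 2 Margins under the Penalized Exponential Loss

Let $K\ge 2$, let $f:\mathcal X\to\mathbb R^K$ be any logit function, and let $\{(\mathbf x_i,y_i)\}_{i=1}^n$ be any training set with labels in $\{1,\dots,K\}$. We write $\hat{\mathbb E}$ and $\hat{\mathbb P}$ for the empirical mean and probability. Given a sensitivity $\alpha>0$ and a penalty parameter $\rho>0$, PENEX is $\mathcal L(f;\alpha,\rho):=\hat{\mathbb E}[\ell_f(\mathbf x,y)]$, where

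$$
\ell_f(\mathbf x,y):=e^{-\alpha f^{(y)}(\mathbf x)}+\sum_{j=1}^K \rho\, e^{f^{(j)}(\mathbf x)}. \tag{1}
$$

The margin of an example is

$$
m_f(\mathbf x,y):=f^{(y)}(\mathbf x)-\max_{j\ne y}f^{(j)}(\mathbf x).
$$

Throughout, $\beta:=\alpha/(1+\alpha)\in(0,1)$.

### 2.1 The Threshold Argument

For $\gamma>0$, the following is Thm. 2.1 of KSM.

**Theorem 2.1 (Margin Tail Bound).** *Every $\gamma\in\mathbb R$ satisfies*

$$
\hat{\mathbb P}\big(m_f(\mathbf x,y)\le\gamma\big)\;\le\; e^{\beta\gamma}\rho^{-\beta}\,\mathcal L(f;\alpha,\rho). \tag{2}
$$

*Proof.* Put $t:=(\gamma-\log\rho)/(1+\alpha)$, so that

$$
e^{-\alpha t}\;=\;\rho\,e^{t-\gamma}\;=\;e^{-\beta\gamma}\rho^{\beta}\;=:\;\lambda .
$$

If $\ell_f(\mathbf x,y)<\lambda$, then every summand in (1) is below $\lambda$. This means that

$$
f^{(y)}(\mathbf x)>t\qquad\text{and}\qquad f^{(j)}(\mathbf x)<t-\gamma\quad\text{for all } j, \tag{3}
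$$

so $m_f(\mathbf x,y)>\gamma$. Hence $\mathbf 1\{m_f\le\gamma\}\le \ell_f/\lambda$ for every example, and averaging gives (2). $\square$

Since the argument treats one example at a time, it applies unchanged when the empirical distribution is replaced by any other distribution.

To bound the margin, we needed (3) only for $j\ne y$. But the penalty in (1) includes the true class, and the case $j=y$ has a further consequence.

**Corollary 2.1 (Loss Floor).** *Every example satisfies $\ell_f(\mathbf x,y)\ge\rho^\beta$. For $\gamma>0$, the right-hand side of (2) is therefore at least $e^{\beta\gamma}>1$.*

Indeed, if $\ell_f(\mathbf x,y)<\rho^\beta$, then (3) with $\gamma=0$ and $j=y$ gives $t<f^{(y)}(\mathbf x)<t$, which is impossible.

Thus (2) is correct but places no restriction on the margins when $\gamma>0$. The generalization bound that KSM derive from it (their Cor. 2.2) likewise always exceeds one. Our proof of Thm. 2.1 does not rely on this. It covers negative $\gamma$, where the bound tends to zero as $\gamma\to-\infty$. It also works when the true class is omitted from the penalty, which removes the floor.

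### 2.2 A Sharp Bound

To obtain an informative bound for PENEX itself at positive margins, we measure the loss relative to its infimum. Define

$$
c:=(1+\alpha)\Big(\frac{\rho}{\alpha}\Big)^{\beta},\qquad
\mathcal E(f;\alpha,\rho):=\frac{\mathcal L(f;\alpha,\rho)}{c}-1,\qquad
\psi(\gamma):=(1+e^{-\gamma})^\beta-1>0 .
$$

**Theorem 2.2 (Sharp Margin Tail Bound).** *Every $\gamma\in\mathbb R$ satisfies*

$$
\hat{\mathbb P}\big(m_f(\mathbf x,y)\le\gamma\big)\;\le\;\frac{\mathcal E(f;\alpha,\rho)}{\psi(\gamma)}. \tag{4}
$$

*Moreover, suppose that the inputs $\mathbf x_i$ are distinct, and let $k\in\{0,\dots,n\}$. Over all $f$ for which the left-hand side equals $k/n$, the infimum of the right-hand side is also $k/n$.*

The proof is in App. A.1. The case $k=0$ shows that, on distinct inputs, $c$ is the infimum of PENEX, so $\mathcal E$ is the relative excess loss.

As an example, take $K=2$ and $\alpha=\rho=\gamma=1$, and let every training point have true logit $0$ and false logit $-10$. The right-hand side of (2) is then about $3.30$, while that of (4) is about $1.3\cdot10^{-4}$.

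We next pass to the misclassification probability $\mathcal R(f)$ on a new example. For a class $\mathcal F$ of logit functions, let

$$
\mathfrak R_n:=\mathbb E\Big[\sup_{f\in\mathcal F,\;1\le j\le K}\frac1n\sum_{i=1}^n\sigma_i f^{(j)}(\mathbf x_i)\Big]
$$

be the Rademacher complexity of its coordinate functions. Here the $\sigma_i$ are independent uniform signs, and the expectation is over both the signs and the sample.

**Corollary 2.2 (Generalization Bound).** *Let the training set be i.i.d., and fix $\gamma>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, all $f\in\mathcal F$ and $\alpha,\rho>0$ satisfy*

$$
\mathcal R(f)\;\le\;\frac{\mathcal E(f;\alpha,\rho)}{\psi(\gamma)}+\frac{4K}{\gamma}\,\mathfrak R_n+\sqrt{\frac{\log(1/\delta)}{2n}} .
$$

Under these assumptions, Mohri et al. (2018, Thm. 9.2) prove the displayed inequality, uniformly over $\mathcal F$, with the first term replaced by $\hat{\mathbb E}[\min\{1,\max\{0,1-m_f/\gamma\}\}]$. This quantity is at most $\hat{\mathbb P}(m_f\le\gamma)$, so the corollary follows from (4).

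### 2.3 Choice of the Penalty Parameter

KSM select $\rho$ by minimizing the right-hand side of (2), and their training algorithm tracks this minimizer. Cor. 2.1 might cast doubt on that rule, but the sharp bound leads to the same choice. Write

$$
A:=\hat{\mathbb E}\big[e^{-\alpha f^{(y)}(\mathbf x)}\big],\qquad B:=\hat{\mathbb E}\Big[\sum_{j=1}^K e^{f^{(j)}(\mathbf x)}\Big].
$$

**Proposition 2.1 (Common Optimal Penalty).** *For fixed $f$, $\alpha$ and $\gamma$, the right-hand sides of (2) and (4) are both uniquely minimized at $\rho_*=\alpha A/B$. At this value, (4) becomes*

$$
\hat{\mathbb P}\big(m_f(\mathbf x,y)\le\gamma\big)\;\le\;\frac{A^{1-\beta}B^{\beta}-1}{(1+e^{-\gamma})^\beta-1}. \tag{5}
$$

The claim about (2) is Prop. 2.2 of KSM. We prove both claims in App. A.2.

## 3 Related Work

The closest work is KSM, to whom the loss, the statement of Thm. 2.1 and the formula for $\rho_*$ are due. We know of no other proof of their theorem, and of no earlier statement of Cor. 2.1 or Thm. 2.2. Our ingredients have the following precedents.

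**Margins and Boosting.** Dominating the indicator of a small margin by a loss and then averaging is the standard first step in the analysis of AdaBoost (Schapire et al., 1998, Thm. 5). Comparing class scores with a common threshold is familiar from one-versus-all reductions (Schapire and Singer, 1999), where a multi-class error forces some score to have the wrong sign. Our proof adapts this idea by using two thresholds at distance $\gamma$, placed where the two kinds of terms in (1) are equal.

**Scoring Rules for Unnormalized Models.** With $q_j:=(\rho/\alpha)e^{(1+\alpha)f^{(j)}}$, one has $\ell_f/c=(1-\beta)q_y^{-\beta}+\beta\sum_j q_j^{1-\beta}$. Up to sign, this is the formula for the density-power loss with exponent $-\beta$. For positive exponents, Kanamori and Fujisawa (2013) show that optimizing this loss over a scale factor gives a transform of the pseudo-spherical score. Optimizing over a common logit shift, as in App. A.1, is the same calculation with a negative exponent.

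**Surrogate Losses.** Bounding classification error through the excess of a surrogate loss over its infimum is a classical idea (Zhang, 2004; Bartlett et al., 2006). The function $(S^\beta-1)/\beta$, with $S$ as in (7) below, is the comp-sum loss of Mao et al. (2023) with parameter $\tau=1-\beta$. They prove tight consistency bounds for it, whereas Thm. 2.2 concerns the empirical margin distribution.

## 4 Discussion & Limitations

**Scope of the Loss Floor.** Cor. 2.1 concerns only the bound (2) and the generalization bound derived from it. It does not affect KSM's results on self-calibration and Fisher consistency, or their experiments.

**Restricted Models.** Thm. 2.2 is sharp over unrestricted logits. Whether a given architecture and optimizer reach a small excess loss while keeping $\mathfrak R_n$ small is a separate question, which we do not address.

**Comparison with Cross-Entropy.** The cross-entropy of an example is at least $\log(1+e^{-m_f})$, so cross-entropy also satisfies a bound of the form (4). Such a bound alone therefore does not explain the advantages of PENEX that KSM observe.

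## 5 Conclusion

The PENEX margin tail bound follows from reading each term of the loss as a constraint on one logit. The same reading shows that the loss has a positive floor, which makes the bound exceed one at positive margins. Subtracting the exact floor gives a sharp bound with the same optimal penalty parameter.

## References

- P. L. Bartlett, M. I. Jordan and J. D. McAuliffe. Convexity, classification, and risk bounds. *Journal of the American Statistical Association*, 101:138–156, 2006.
- T. Kanamori and H. Fujisawa. Robust estimation under heavy contamination using enlarged models. arXiv:1311.5301, 2013.
- K.-R. Kladny, B. Schölkopf and M. Muehlebach. PENEX: AdaBoost-inspired neural network regularization. arXiv:2510.02107, 2025. Numbering follows the NeurIPS 2026 version.
- A. Mao, M. Mohri and Y. Zhong. Cross-entropy loss functions: Theoretical analysis and applications. *International Conference on Machine Learning*, 2023.
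- M. Mohri, A. Rostamizadeh and A. Talwalkar. *Foundations of Machine Learning*. MIT Press, 2nd edition, 2018.
- R. E. Schapire, Y. Freund, P. Bartlett and W. S. Lee. Boosting the margin: A new explanation for the effectiveness of voting methods. *Annals of Statistics*, 26(5):1651–1686, 1998.
- R. E. Schapire and Y. Singer. Improved boosting algorithms using confidence-rated predictions. *Machine Learning*, 37:297–336, 1999.
- T. Zhang. Statistical analysis of some multi-category large margin classification methods. *Journal of Machine Learning Research*, 5:1225–1251, 2004.

# Appendix

## A Proofs

Both proofs below use the following form of the weighted AM-GM inequality. For $a,b>0$,

$$
a+\rho b\;\ge\; c\,a^{1-\beta}b^{\beta},\qquad\text{with equality if and only if }\rho b=\alpha a. \tag{6}
$$

To check it, put $z:=\rho b/(\alpha a)$ and divide by $(1+\alpha)a$. The claim becomes $1-\beta+\beta z\ge z^\beta$, with equality only at $z=1$. This holds because the left-hand side is the tangent at $z=1$ to the strictly concave function $z^\beta$.

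### A.1 Proof for Thm. 2.2

**The bound.** For a single example, apply (6) with $a=e^{-\alpha f^{(y)}(\mathbf x)}$ and $b=\sum_j e^{f^{(j)}(\mathbf x)}$. Since $\alpha(1-\beta)=\beta$, we obtain

$$
\ell_f(\mathbf x,y)\;\ge\; c\,S^\beta,\qquad\text{where}\quad S:=\sum_{j=1}^K e^{f^{(j)}(\mathbf x)-f^{(y)}(\mathbf x)}. \tag{7}
$$

Keeping only the true class and its strongest competitor gives $S\ge1+e^{-m_f}$. As $\psi$ is positive and decreasing,

$$
\ell_f/c-1\;\ge\;\psi(m_f)\;\ge\;\psi(\gamma)\,\mathbf 1\{m_f\le\gamma\}.
$$

Averaging proves (4).

**Sharpness.** Since the inputs are distinct, we may prescribe the logits at each of them separately. Fix $M>\gamma$, and give example $i$ a true logit $s_i$, to be chosen below.

- For $i\le k$, give one false class the logit $s_i-\gamma$, and all other false classes the logit $s_i-M$.
- For $i>k$, give all false classes the logit $s_i-M$.

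The first $k$ margins equal $\gamma$ and the others equal $M$, so the left-hand side of (4) is $k/n$.

The value $S_i$ of $S$ at example $i$ does not depend on $s_i$. Choose $s_i$ so that $e^{(1+\alpha)s_i}=\alpha/(\rho S_i)$. This is the equality condition in (6), so $\ell_f(\mathbf x_i,y_i)=cS_i^\beta$. As $M\to\infty$, we have $S_i\to1+e^{-\gamma}$ for $i\le k$ and $S_i\to1$ for $i>k$. Hence $\mathcal E(f;\alpha,\rho)\to(k/n)\psi(\gamma)$. $\square$

### A.2 Proof for Prop. 2.1

Since $\mathcal L=A+\rho B$, inequality (6) gives $1+\mathcal E\ge A^{1-\beta}B^\beta$, with equality exactly at $\rho=\alpha A/B$. The right-hand sides of (2) and (4) are

$$
e^{\beta\gamma}(1+\alpha)\alpha^{-\beta}\,(1+\mathcal E)\qquad\text{and}\qquad \mathcal E/\psi(\gamma).
$$

Both depend on $\rho$ only through $\mathcal E$, and both are strictly increasing in $\mathcal E$. They are therefore uniquely minimized at $\rho_*$, and substituting this value into (4) gives (5). $\square$

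## B Differences Between Our Proof and the Proof by KSM

Write $p:=\hat{\mathbb P}(m_f\le\gamma)$. In our notation, the proof in App. B.3 of KSM is the chain

$$
\begin{aligned}
e^{-\beta\gamma}p
&\le \hat{\mathbb E}[e^{-\beta m_f}] &&\text{(Chernoff)}\\
&\le \hat{\mathbb E}[S^\beta] &&\text{(maximum}\le\text{LogSumExp)}\\
&\le A^{1-\beta}B^\beta &&\text{(Hölder)}\\
&\le \rho^{-\beta}\big((1-\beta)A+\beta\rho B\big) &&\text{(weighted AM-GM)}\\
&\le \rho^{-\beta}\mathcal L &&\text{(dropping the weights).}
\end{aligned}
$$

This chain is also valid for all real $\gamma$. The proof in Sec. 2.1 reaches the same conclusion without any of the four intermediate quantities and without convexity.

Stopping the chain after Hölder's inequality gives a smaller bound than (2), but it still exceeds one for $\gamma>0$. The reason is that $S\ge1$, so the floor already enters in the second line. Our sharp bound implies this intermediate estimate as well: (5) and $p\le1$ give

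$$
A^{1-\beta}B^\beta\;\ge\;1+p\,\psi(\gamma)\;\ge\;p\,(1+e^{-\gamma})^\beta\;\ge\; e^{-\beta\gamma}p .
$$
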